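# Reconstruction for Generalized Mixed Fractional Stochastic Heat Equation: A Sharp Threshold for the Sum of the Observation Times

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the heat equation on the line driven by a time-independent generalized mixed fractional noise with known parameters. The solution is observed without error on the lattice $\delta\mathbb Z$ at finitely many times. We give a necessary and sufficient condition on a sequence of sets of times for the noise and the solution to be recovered in mean square. When the largest time tends to zero, the condition is that the lower limit of the sum of the times be at least $\delta^2/4$, whatever the Hurst indices. If the sum tends instead to $S\in(0,\delta^2/4)$, the data reveal in the limit exactly the symmetric increments of the noise within distance $2\sqrt S$ of the lattice points. We also characterize the sets of $n$ times which are asymptotically optimal, with the exact constant, among all periodic schemes with $n$ linear measurements per lattice point.

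**Keywords:** Stochastic heat equation; Generalized mixed fractional Brownian motion; Kriging; Dynamical sampling; Müntz theorem.

**AMS Subject Classification (2020):** 60G22, 60H15, 62M20.

## 1. Introduction

A sum of independent fractional Brownian motions is called a generalized mixed fractional Brownian motion. The heat equation with a fractional or mixed fractional noise depending only on the space variable is studied in Avetisian and Ralchenko (2020, 2023). Prakasa Rao (2025) allows two arbitrary Hurst indices and estimates parameters from the values of the solution at equally spaced sites and a few fixed times. Since the noise does not change with time, each new time gives another measurement of the same realization. This raises the question which we answer here: for which times do these data determine the realization itself, and how accurately?

Related deterministic problems belong to the theory of dynamical sampling. The exchange of spatial samples for temporal ones is studied in Lu and Vetterli (2009) and Aldroubi et al. (2013). Stability for band-limited initial data, observed on a lattice in continuous time, is investigated in Aldroubi et al. (2021). DeVore and Zuazua (2014) recover the initial temperature of a finite rod, with the optimal order of error, from one well placed sensor and suitably chosen times. Extensions are given in Aceska et al. (2018) and Dollente et al. (2026). Here the field is not band-limited, the times are arbitrary, and the conditions are necessary and sufficient with exact constants. To our knowledge, these are the first such conditions for lattice observations of a heat equation.

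Consider
$$\frac{\partial u}{\partial t}-\frac12\frac{\partial^2u}{\partial x^2}=\dot W_x,\quad t>0,\ x\in\mathbb R,\qquad u(0,x)=0,\tag{1.1}$$
where $W=\sigma_1W^{H_1}+\sigma_2W^{H_2}$ and the $W^{H_i}$ are independent two-sided fractional Brownian motions. The parameters $\sigma_i>0$ and $H_i\in(0,1)$ are known, and $H=\min(H_1,H_2)$.

Fix $\delta>0$ and $s>0$. A *design* is a finite set $T\subset(0,\infty)$. Let $\mathcal F_T$ be generated by the exact values $u(t,k\delta)$, $t\in T$, $k\in\mathbb Z$, and put
$$\mathcal E(T)=\frac1\delta\int_0^\delta \operatorname{Var}(u(s,x)\mid\mathcal F_T)\,dx.\tag{1.2}$$
By stationarity and martingale convergence, this is the limit as $N\to\infty$ of the average mean square error on $[0,N\delta]$ when only the sites $k=1,\dots,N$ are used.

Equally spaced times $T_n=\{j\tau_n/n:1\le j\le n\}$ illustrate the results.

- The error tends to zero if and only if $\liminf n\tau_n\ge\delta^2/2$.
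- It has the optimal order $n^{-2-2H}$ if $\liminf n\tau_n>\delta^2/2$.
- It has the optimal constant if and only if $n\tau_n\to\infty$. In that case it is eventually smaller than the error from observing $u(s,\cdot)$ itself on a lattice $n$ times finer.

The results for arbitrary designs are Theorems 4.1, 4.2 and 6.1. Theorem 5.1 identifies the information that remains below the threshold when the times tend to zero. We do not study measurement errors.

Our tools are classical. Section 2 uses the fibre decomposition of shift-invariant spaces (de Boor et al. (1994)). Section 3 combines total positivity (Karlin (1968)), determinantal measures (Lyons (2003)) and the FKG inequality. Lemmas 4.1 and 4.2 adapt the Blaschke product method for Müntz polynomials (see Borwein and Erdélyi (1995)). The localization they express is of the kind known for incomplete polynomials (Lorentz (1977)). The existence of a threshold was suggested by the saturation transition of Douglas and Kazakov (1993), which is not used in the proofs.

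## 2. Preliminaries

Let $G_t(x)=(2\pi t)^{-1/2}e^{-x^2/(2t)}$ and $K_t=\int_0^tG_\tau\,d\tau$. Write $W(h)=\int h\,dW$. The solution of (1.1) is $u(t,x)=W(K_t(\cdot-x))$. We have $K_t''=2G_t$ away from the origin. With $\hat h(\xi)=\int e^{-i\xi x}h(x)\,dx$, put
$$\phi_t(\xi)=\hat K_t(\xi)=\int_0^te^{-\tau\xi^2/2}\,d\tau .$$
The map $W(h)\mapsto\hat h$ identifies the complexified Gaussian space of $W$ with $L^2(f)=L^2(\mathbb R,f(\xi)d\xi)$, where
$$f(\xi)=\frac1{2\pi}\sum_{i=1}^2\sigma_i^2\,\Gamma(2H_i+1)\sin(\pi H_i)\,|\xi|^{1-2H_i}.$$
Since $|1-2H_i|<1$,
$$f(\xi)/f(\zeta)\le\max(|\xi/\zeta|,|\zeta/\xi|).\tag{2.1}$$
Let $A=\lim_{\xi\to\infty}\xi^{2H-1}f(\xi)$ and $a=\phi_s^2f$. Then $a(\xi)\sim4A|\xi|^{-3-2H}$ as $|\xi|\to\infty$. Positive constants $c,C$ may change from line to line. They may depend on $\delta,s,H_i,\sigma_i$ and on fixed auxiliary quantities, but never on the design.

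For $0<|\theta|<\pi/\delta$, let $\Lambda_\theta=\theta+(2\pi/\delta)\mathbb Z$. Its points can be listed as $\xi_1,\xi_2,\dots$ with
$$(l-1)\pi/\delta<|\xi_l|<l\pi/\delta.$$
Let $\ell_\theta$ be the Hilbert space with norm $\|v\|_\theta^2=\sum_{\xi\in\Lambda_\theta}|v(\xi)|^2f(\xi)$. It has the orthonormal basis $\mathbf e_\xi=f(\xi)^{-1/2}1_{\{\xi\}}$, and the norm of $L^2(f)$ satisfies $\|v\|^2=\int\|v\|_\theta^2\,d\theta$.

Let $P_T$ be the projection of $L^2(f)$ onto the closed span of the functions $e^{-ik\delta\xi}\phi_t(\xi)$, $t\in T$, $k\in\mathbb Z$. It represents conditional expectation given $\mathcal F_T$. Let $M_{T,\theta}\subset\ell_\theta$ be spanned by the restrictions of $\phi_t$, $t\in T$, and let $P_{T,\theta}$ be the projection onto it. Define
$$\rho_T(\xi)=\|(I-P_{T,\theta})\mathbf e_\xi\|_\theta^2\in[0,1],\qquad\xi\in\Lambda_\theta,$$
$$d_m(T,\theta)=\sum_{l\le m}\rho_T(\xi_l),\qquad D_m(T)=\int d_m(T,\theta)\,d\theta=\int_{|\xi|<m\pi/\delta}\rho_T .$$

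**Lemma 2.1.** (i) $P_T$ acts as $P_{T,\theta}$ on almost every $\ell_\theta$. In particular, it commutes with multiplication by bounded $2\pi/\delta$-periodic functions.

(ii) If $T\subset T'$, then $\rho_{T'}\le\rho_T$ and $\int(\rho_T-\rho_{T'})\le2\pi|T'\setminus T|/\delta$. Here $\rho_\emptyset=1$.

(iii) For $v\in L^2(f)$,
$$\frac1\delta\int_0^\delta\|(I-P_T)(e^{-ix\xi}v)\|^2dx=\int|v|^2f\rho_T .\tag{2.2}$$
In particular, $\mathcal E(T)=\int a\rho_T$.

(iv) For every $m$, $\ \mathcal E(T)\le C\,D_m(T)^c+\int_{|\xi|>m\pi/\delta}a$.

(v) $P_{T_n}\to I$ strongly if and only if $D_m(T_n)\to0$ for every $m$.

**Proof:** A function $v$ is orthogonal to all $e^{-ik\delta\xi}\phi_t$ if and only if all Fourier coefficients of $\theta\mapsto\langle v,\phi_t\rangle_\theta$ vanish. This gives (i). Part (ii) follows from $\sum_{\Lambda_\theta}(1-\rho_T)=\dim M_{T,\theta}$. Part (iii) follows from the orthogonality on $[0,\delta]$ of the functions $e^{-ix\xi}$, $\xi\in\Lambda_\theta$. Since $a\in L^p(\mathbb R)$ for some $p>1$, Hölder's inequality gives (iv).

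For necessity in (v), take $v=f^{-1/2}1_{\{|\xi|<m\pi/\delta\}}$ in (2.2). For sufficiency, note that
$$\|(I-P_{T,\theta})v\|_\theta^2\le d_m(T,\theta)\|v\|_\theta^2$$
when $v$ is supported in $|\xi|<m\pi/\delta$. Compactly supported $v$ with $\|v\|_\theta$ bounded in $\theta$ are dense in $L^2(f)$. ∎

## 3. Comparison of two designs

Later observations determine the low frequencies better.

**Theorem 3.1.** Let $T=\{t_1<\dots<t_n\}$ and $T'=\{t_1'<\dots<t_n'\}$ with $t_j\le t_j'$ for all $j$. Then $\dim M_{T,\theta}=n$ and $d_m(T',\theta)\le d_m(T,\theta)$ for all $m$ and $\theta$.

**Proof:** For $J=(l_1<\dots<l_n)$, let $\Delta(T,J)$ be the determinant of $(\phi_t(\xi_l))_{t\in T,\,l\in J}$, with $t$ increasing and $l$ decreasing. Subtracting consecutive rows expresses it as the integral of $\det(e^{-\tau_j\xi_l^2/2})$ over $0<\tau_1<t_1<\tau_2<\dots<t_n$. The kernel $e^{xy}$ is strictly totally positive, so $\Delta(T,J)>0$. This holds for minors of every size and gives the dimension.

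Define a probability on the sets $J$ by
$$\pi_T(J)\propto\Delta(T,J)^2\prod_{l\in J}f(\xi_l).$$
The Cauchy–Binet formula gives $\pi_T(l\in J)=1-\rho_T(\xi_l)$. We must therefore show that $\#\{l\in J:l\le m\}$ has at least as large a mean under $\pi_{T'}$ as under $\pi_T$. This count is decreasing for the coordinatewise order, under which the tuples $J$ form a distributive lattice.

Suppose that two entries $i<j$ of $J$ can each be raised by one. Write $[i,j]$ for the determinant as a function of these two entries. The three-term Plücker relation gives
$$[i,j]\,[i+1,j+1]-[i,j+1]\,[i+1,j]=[i,i+1]\,[j,j+1]>0 .$$
Multiplying such inequalities yields $\pi_T(J\vee J')\pi_T(J\wedge J')\ge\pi_T(J)\pi_T(J')$ for all $J,J'$. On a finite distributive lattice, this condition implies that any two decreasing functions are nonnegatively correlated (Fortuin et al. (1971)).

By moving the times one at a time, beginning with the largest, we may assume that $T$ and $T'$ differ in one coordinate. If $J'$ is obtained from $J$ by raising one entry by one, the Desnanot–Jacobi identity gives
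$$\Delta(T',J)\Delta(T,J')-\Delta(T,J)\Delta(T',J')=\Delta(T\cup T',J\cup J')\,\Delta(T\cap T',J\cap J')>0,$$
where an empty determinant equals one. Hence $\pi_{T'}/\pi_T$ is decreasing. Apply the correlation inequality to this ratio and the count on $\{l_n\le R\}$, and let $R\to\infty$. ∎

## 4. Reconstruction for arbitrary designs

Put
$$S(T)=\sum_{t\in T}t,\qquad S_\eta(T)=\sum_{t\in T}\min(t,\eta).$$
The first two lemmas show that a sensor read at small times has range $2\sqrt{S(T)}$.

For positive numbers $\mu_j$, let $B(z)=\prod_j\frac{\mu_j-z}{\mu_j+z}$. Since $|\mu+z|^2-|\mu-z|^2=4\mu\operatorname{Re}z$, we have, for $\operatorname{Re}z\ge0$,
$$\exp\Big(-2\operatorname{Re}z\sum_j\frac{\mu_j}{|\mu_j-z|^2}\Big)\le|B(z)|\le\exp\Big(-2\operatorname{Re}z\sum_j\frac{\mu_j}{|\mu_j+z|^2}\Big).\tag{4.1}$$

**Lemma 4.1.** Let $\chi\in C_c^\infty(0,L)$ and $h(x)=\chi(|x|)e^{i\zeta|x|}$ with $\zeta$ real. There are $c,\eta_0>0$ such that, if $\max T\le\eta\le\eta_0$, $4S(T)\ge L^2$ and $|\zeta|\le c/\eta$, then
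$$\|(I-P_T)\hat h\|\le C_k\eta^k\quad\text{for every }k\ge1 .$$
The constants depend on $\chi$ only through a compact subset of $(0,L)$ containing its support and bounds on its derivatives.

**Proof:** It suffices to bound $E[YW(h)]$ for real $Y$ in the Gaussian space with $EY^2=1$ and $E[Yu(t,0)]=0$ for $t\in T$. Put
$$w(r)=E[Y(W_r-W_{-r})],\qquad V(p)=\int_0^\infty e^{-py}w(\sqrt{2y})\,dy .$$
Since $|w(r)|\le C(1+r)$, the function $V$ is analytic and bounded by $C$ on $\operatorname{Re}p\ge1$. For an even Schwartz function $g$ we have $E[YW(g)]=-\int_0^\infty g'w$. Hence
$$E[Yu(t,0)]=(2\pi)^{-1/2}\int_0^t\tau^{-3/2}V(1/\tau)\,d\tau .$$
Set $t_0=0$. Rolle's theorem gives $\tau_j\in(t_{j-1},t_j)$ with $V(1/\tau_j)=0$, and $\sum\tau_j\ge S(T)-\eta$. Take $\mu_j=1/\tau_j-1\ge1/(2\eta)$. By the maximum principle, $|V(1+z)|\le C|B(z)|$ for $\operatorname{Re}z\ge0$.

Choose $y_0<L^2/2$ with $\chi(\sqrt{2y})=0$ for $y\ge y_0$. Choose $\gamma$ and $\eta_0$ so small that $(L^2/2-2\eta_0)(1+2\gamma)^{-2}\ge y_0$. By (4.1),
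$$|V(1+z)|\le Ce^{-y_0\operatorname{Re}z}\tag{4.2}$$
on the half-disc $\{|z|\le\gamma/\eta,\ \operatorname{Re}z\ge0\}$ and on the imaginary axis. Parseval's formula gives
$$E[YW(h)]=\frac1{2\pi i}\int_{i\mathbb R}V(1+z)\Psi(z)\,dz,\qquad\Psi(z)=(1+z)\int_0^\infty e^{(1+z)y}h(\sqrt{2y})\,dy .$$
Replace the segment $|z|\le\gamma/\eta$ of the contour by the right semicircle, so that $|z|\ge\gamma/\eta$ throughout.

If $c$ is small, the function $y+i\zeta z^{-1}\sqrt{2y}$ has bounded derivatives on the support of $\chi(\sqrt{2y})$, and its first derivative has modulus at least $1/2$. Repeated integration by parts gives $|\Psi(z)|\le C_k|z|^{-k-1}e^{y_0\operatorname{Re}z}$ on the contour. Together with (4.2), this proves the lemma. ∎

Let $\alpha=\frac12-H$, and let $\|\cdot\|_{(\alpha)}$ be the norm of the Sobolev space $\mathbb H^\alpha(\mathbb R)$.

**Lemma 4.2.** Let $0<L<L_1$. There is $\eta_0>0$ such that, if $\max T\le\eta\le\eta_0$ and $4S(T)\le L^2$, then every $h\in\operatorname{span}\{K_t:t\in T\}$ satisfies
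$$|h(x)|+|h'(x)|+|h''(x)|\le Ce^{-cx^2/\eta}\|h\|_{(\alpha)},\qquad|x|\ge L_1 .$$

**Proof:** Let $\|h\|_{(\alpha)}=1$. For $x>0$, write $h''(x)=\sum_jc_je^{-x^2/(2t_j)}$. Put $\mu_j=1+1/t_j$ and, for $y\ge0$,
$$\omega_y(x)=\tfrac16\,x\,(x^2/2-y)_+^3\,e^{-x^2/2}\,1_{\{x>0\}},\qquad Q(y)=\int h\,\omega_y''=\sum_jc_j\mu_j^{-4}e^{-\mu_jy}.$$
Then $h''(x)=e^yQ^{(4)}(y)$ for $y=x^2/2$. Since $\|\omega_y\|_{(3)}\le Ce^{-y/2}$ and $\alpha>-1$, we have $|Q(y)|\le Ce^{-y/2}$.

The rational function $U(z)=\sum_jc_j\mu_j^{-4}(\mu_j-z)^{-1}$ equals $\int_0^\infty e^{zy}Q(y)\,dy$ on the imaginary axis, so it is bounded there by $C$. The product $UB$ is analytic in the right half-plane and vanishes at infinity. Hence $|U|\le C/|B|$ in that half-plane.

Let $\Gamma$ be the contour $z=\gamma(1/\eta+|r|)+ir$, $r\in\mathbb R$. Choose $\gamma<1/2$ so small that $y_0=\frac12L^2(1-2\gamma)^{-2}<L_1^2/2$. As $\mu_j\ge1/\eta$, we have $|\mu_j-z|\ge(1-2\gamma)\mu_j$ on $\Gamma$. Thus (4.1) gives $|U(z)|\le Ce^{y_0\operatorname{Re}z}$ there. By the residue theorem, for $y\ge L_1^2/2$,
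$$|Q^{(4)}(y)|=\frac1{2\pi}\Big|\int_\Gamma z^4e^{-zy}U(z)\,dz\Big|\le Ce^{-cy/\eta}.$$
This bounds $h''$. Integrating twice from infinity bounds $h'$ and $h$. Since $h$ is even, the lemma follows. ∎

Let $X_L$ be the space of even elements of $\mathbb H^\alpha(\mathbb R)$ supported in $[-L,L]$, and let $E_{L,\theta}=\{\hat g|_{\Lambda_\theta}:g\in X_L\}$.

**Lemma 4.3.** Let $0<L<L'<\delta$.

(i) The norms $\|\hat g\|_\theta$ and $\|g\|_{(\alpha)}$ are equivalent on $X_L$.

(ii) There is $\eta_0>0$ such that, if $\max T\le\eta\le\eta_0$ and $4S(T)\le L^2$, then
$$\operatorname{dist}(v,E_{L',\theta})\le Ce^{-c/\eta}\|v\|_\theta,\qquad v\in M_{T,\theta}.$$

All constants are uniform when $|\sin\delta\theta|$ is bounded away from zero.

**Proof:** (i) Put $g_\pm=\sum_ke^{\mp ik\delta\theta}g(\cdot+k\delta)$. Then $g_-(x)=g_+(-x)$, and Poisson summation gives
$$g_+(x)=\delta^{-1}\sum_{\xi\in\Lambda_\theta}\hat g(\xi)e^{i\xi x}.\tag{4.3}$$
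Thus $\|\hat g\|_\theta$ is equivalent to the norm of $e^{-i\theta x}g_+$ in $\mathbb H^\alpha(\mathbb R/\delta\mathbb Z)$. Periodization is bounded on distributions with a fixed compact support, so $\|\hat g\|_\theta\le C\|g\|_{(\alpha)}$.

On $(-\delta,\delta)$, only the terms $k=0,\pm1$ contribute to $g_\pm$. Let $\varsigma$ be smooth and equal to $\operatorname{sign}x$ for $|x|\ge(\delta-L)/2$. Direct substitution gives
$$2g=g_++g_-+i\cot(\delta\theta)\,\varsigma\,(g_+-g_-)\quad\text{on }(-\delta,\delta).$$
Multiply by a function in $C_c^\infty(-\delta,\delta)$ equal to one near $[-L,L]$. This gives $\|g\|_{(\alpha)}\le C\|\hat g\|_\theta$.

(ii) Write $v=\hat h|_{\Lambda_\theta}$ with $h\in\operatorname{span}\{K_t:t\in T\}$. Take $L<L_1<L'$ and a smooth even function $\chi$, equal to one on $[-L_1,L_1]$ and supported in $[-L',L']$. Put $g=\chi h\in X_{L'}$ and $b=h-g$. Lemma 4.2 gives $|\hat b(\xi)|\le Ce^{-c/\eta}(1+\xi^2)^{-1}\|h\|_{(\alpha)}$. Hence
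$$\|b\|_{(\alpha)}+\|\hat b\|_\theta\le Ce^{-c/\eta}\|h\|_{(\alpha)} .$$
By (i), applied on $X_{L'}$, we get $\|h\|_{(\alpha)}\le C\|v\|_\theta+Ce^{-c/\eta}\|h\|_{(\alpha)}$. For small $\eta$ the last term can be absorbed. Since $\operatorname{dist}(v,E_{L',\theta})\le\|\hat b\|_\theta$, the result follows. ∎

**Theorem 4.1.** For every $\varepsilon\in(0,1)$ there are $c,C,\eta_0>0$ such that the following hold for every design $T$ and every $0<\eta\le\eta_0$.

(i) If $S_\eta(T)\ge(1+\varepsilon)\delta^2/4$, then $\mathcal E(T)\le C\eta^{2+2H}$.

(ii) If $S_\eta(T)\le(1-\varepsilon)\delta^2/4$, then $\mathcal E(T)\ge c\eta^{2+2H}$.

**Proof:** (i) By Lemma 2.1(iv), it suffices to show that $D_m(T)$ is $O(\eta^k)$ for every $k$, with $m$ of order $1/\eta$. Let $L=\delta\sqrt{1+\varepsilon/2}\in(\delta,2\delta)$. By Theorem 3.1, we may replace the times by distinct numbers slightly below $\min(t_j,\eta)$. We may thus assume that $\max T\le\eta$ and $4S(T)\ge L^2$.

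Call a function $g$ *negligible* if $\|(I-P_T)\hat g\|=O(\eta^k)$ for every $k$. Let $g(x)=\chi(x)e^{i\zeta x}$, with $\chi$ smooth and $|\zeta|\le c/\eta$. If $\chi$ has compact support in $(j\delta,j\delta+L)$ or in $(j\delta-L,j\delta)$, then $g+g(2j\delta-\cdot)$ is negligible by Lemma 4.1 and lattice invariance.

It follows that $g-g(\cdot-4\delta)$ is negligible in each of two cases:

- $\chi$ has compact support in $(0,\delta)$: reflect successively at $\delta,2\delta,3\delta,4\delta$.
- $\chi$ has compact support in $(\delta-L,L-\delta)$: reflect at $\delta$ and then at $3\delta$.

The lattice translates of these two intervals cover $\mathbb R$. By a partition of unity, the conclusion holds for any fixed nonzero $\chi\in C_c^\infty(\mathbb R)$, uniformly over its translates by $x\in[0,\delta]$. Now (2.2) gives
$$\int\sin^2(2\delta\xi)\,|\hat\chi(\xi-\zeta)|^2f(\xi)\rho_T(\xi)\,d\xi\le C_k\eta^k .$$
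Integrate over $|\zeta|\le c/\eta$. With $m=\lfloor c\delta/(2\pi\eta)\rfloor$, we obtain
$$\int_{|\xi|<m\pi/\delta}\sin^2(2\delta\xi)f(\xi)\rho_T(\xi)\,d\xi\le C_k\eta^{k-1}.$$
For $j\ge1$, the part of this range where $|\sin2\delta\xi|<\eta^j$ has measure $O(\eta^{j-1})$. On the rest, $f\ge c\eta^j$ by (2.1). Therefore $D_m(T)\le C\eta^{j-1}+C_k\eta^{k-1-3j}$. Since $j$ and $k$ are arbitrary, (i) follows.

(ii) Let $T_0=T\cap(0,\eta]$ and $L=\delta\sqrt{1-\varepsilon}$, and fix $L'\in(L,\delta)$. Then $4S(T_0)\le L^2$ and $|T\setminus T_0|\le\delta^2/(4\eta)$.

Let $\xi\in\Lambda_\theta$ with $|\sin\delta\xi|\ge1/2$. All points of $\Lambda_\theta$ then have modulus at least $\pi/(6\delta)$. Fix a smooth even probability density $\chi$ with compact support in $|x|<\delta-L'$, and put $\psi(x)=\chi(x)(e^{i\xi x}-e^{-i\xi x})$.

For $g\in X_{L'}$, we have $g_+=g$ near the support of $\psi$. Since $g$ is even and $\psi$ is odd, (4.3) shows that $\hat\psi/f$ is orthogonal to $E_{L',\theta}$ in $\ell_\theta$. By (2.1) and the rapid decay of $\hat\chi$,
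$$\|\hat\psi/f\|_\theta\le Cf(\xi)^{-1/2}.$$
On the other hand,
$$\langle\hat\psi/f,\mathbf e_\xi\rangle_\theta=(1-\hat\chi(2\xi))f(\xi)^{-1/2}\ge cf(\xi)^{-1/2}.$$
Thus $\operatorname{dist}(\mathbf e_\xi,E_{L',\theta})\ge c$. Applying Lemma 4.3(ii) to $P_{T_0,\theta}\mathbf e_\xi$ gives $\rho_{T_0}(\xi)\ge c$ for small $\eta$.

By Lemma 2.1(ii), for large $R$,
$$\int_{R<|\xi|<2R}\rho_T\ge cR-\frac{\pi\delta}{2\eta}.$$
Take $R$ to be a large multiple of $1/\eta$. Since $a\ge cR^{-3-2H}$ on this range, (ii) follows. ∎

We can now give the criterion for reconstruction, including the critical case.

**Theorem 4.2.** For any sequence of designs $T_n$, the following are equivalent.

(a) $\mathcal E(T_n)\to0$.

(b) $\operatorname{Var}(W_x\mid\mathcal F_{T_n})\to0$ for every $x\in\mathbb R$.

(c) $\displaystyle\liminf_{n\to\infty}\sum_{t\in T_n}\min(t,\eta)\ge\frac{\delta^2}4$ for every $\eta>0$.

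**Proof:** Statement (b) says that $P_{T_n}\to I$ strongly. It implies (a) by dominated convergence. If (c) fails for some $\eta$, it fails by at least the same margin for all smaller $\eta$. Theorem 4.1(ii) then shows that (a) fails.

Assume (c). Choose $\eta_n\to0$ so slowly that $\liminf S_{\eta_n}(T_n)\ge\delta^2/4$. By decreasing the times, we obtain designs $T_n'$ with $\max T_n'\le\eta_n$ and $\liminf S(T_n')\ge\delta^2/4$. By Theorem 3.1 and Lemma 2.1(v), it suffices to prove that $P_{T_n'}\to I$ strongly.

The set $\mathcal V=\{v:P_{T_n'}v\to v\}$ is a closed subspace, invariant under multiplication by bounded $2\pi/\delta$-periodic functions. Let $g\in C_c^\infty(0,\delta)$. Apply Lemma 4.1 with $\zeta=0$ and $L<\delta$ close to $\delta$, reflecting at $\delta$ and then at $2\delta$. This shows that $(1-e^{-2i\delta\xi})\hat g\in\mathcal V$.

Divide by the periodic factor on the set where its modulus exceeds $\varepsilon$, and let $\varepsilon\to0$. We get $\hat g\in\mathcal V$. These functions and their lattice translates span a dense subspace, since $W$ is mean square continuous. ∎

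If $\max T_n\to0$, condition (c) reads $\liminf S(T_n)\ge\delta^2/4$. If $T_n$ consists of the first $n$ terms of one sequence of distinct times, it reads $\sum_jt_j=\infty$, a condition of Müntz type.

## 5. Reconstruction when the sum of the times is below $\delta^2/4$

Let
$$\mathcal G_L=\sigma\big(W_{k\delta+r}-W_{k\delta-r}:\ k\in\mathbb Z,\ 0\le r\le L\big).$$

**Theorem 5.1.** Suppose that $\max T_n\to0$ and $S(T_n)\to S\in(0,\delta^2/4)$. Put $L=2\sqrt S$. Then, for every $Y$ in the Gaussian space of $W$,
$$E[Y\mid\mathcal F_{T_n}]\to E[Y\mid\mathcal G_L]\quad\text{in mean square}.$$

**Proof:** Let $N_L\subset L^2(f)$ correspond to the closed span of the variables generating $\mathcal G_L$. By mean square continuity, $N_L$ is spanned by the Fourier transforms of the lattice translates of smooth even functions with compact support in $0<|x|<L$. Lemma 4.1, with $\zeta=0$ and a slightly smaller $L$, gives $P_{T_n}v\to v$ for $v\in N_L$.

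Now let $v\perp N_L$. By dilation and mollification, the even functions in $C_c^\infty(-L,L)$ contain a countable dense subset of $X_L$. The transforms of their lattice translates belong to $N_L$. The argument for Lemma 2.1(i), together with Lemma 4.3(i), shows that $v\perp E_{L,\theta}$ for almost every $\theta$.

Fix such a $\theta$. For $L<L'<\delta$, let $Q_{L'}$ be the projection onto $E_{L',\theta}$. Lemma 4.3(ii), applied with a radius between $L$ and $L'$, gives $\|(I-Q_{L'})P_{T_n,\theta}\|\to0$. Taking adjoints, we obtain
$$\limsup_n\|P_{T_n,\theta}v\|_\theta\le\|Q_{L'}v\|_\theta .$$
By Lemma 4.3(i), the spaces $E_{L',\theta}$ decrease to $E_{L,\theta}$ as $L'\downarrow L$. The right side therefore tends to zero. Dominated convergence in $\theta$ gives $P_{T_n}v\to0$. ∎

**Example.** Let $W$ be a standard Brownian motion. Under the hypotheses of Theorem 5.1,
$$\operatorname{Var}(W_\delta\mid\mathcal F_{T_n})\to\delta-2\sqrt S .$$
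Indeed, $N_L^\perp$ corresponds to the functions in $L^2(\mathbb R)$ which are odd about every $k\delta$ within distance $L$. If $L\le\delta/2$, the projection of $1_{[0,\delta]}$ onto this space equals $1$ on $(L,\delta-L)$, equals $\pm\frac12$ within distance $L$ of $0$ and $\delta$, and vanishes elsewhere. If $L>\delta/2$, repeated reflection forces all such functions to vanish on $(\delta-L,L)+\delta\mathbb Z$. The projection then equals $\pm\frac12$ within distance $\delta-L$ of $0$ and $\delta$, and vanishes elsewhere. Its squared norm is $\delta-L$ in both cases.

## 6. Optimal reconstruction when the number of times is given

An *$n$-scheme* consists of observations $W(h_j(\cdot-k\delta))$, $1\le j\le n$, $k\in\mathbb Z$, where the $h_j$ are real and $\hat h_j\in L^2(f)$. Its error is defined as in (1.2). A design with $n$ times is an $n$-scheme. So is observation of $u(s,\cdot)$ on $(\delta/n)\mathbb Z$. Put
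$$\mathcal E_n^*=\frac{4A}{1+H}\Big(\frac{\delta}{\pi n}\Big)^{2+2H}.$$

**Theorem 6.1.** (i) The errors $\mathcal E_n$ of any sequence of $n$-schemes satisfy $\liminf\mathcal E_n/\mathcal E_n^*\ge1$.

(ii) Let $|T_n|=n$. Then $\mathcal E(T_n)/\mathcal E_n^*\to1$ if and only if
$$\#\{t\in T_n:t\le\lambda/n\}=o(n)\quad\text{for every }\lambda>0.\tag{6.1}$$

(iii) For observation of $u(s,\cdot)$ on $(\delta/n)\mathbb Z$, we have $\liminf\mathcal E_n/\mathcal E_n^*>1$.

**Proof:** (i) This is the usual principal component bound. Parts (i)–(iii) of Lemma 2.1 hold with $\hat h_j$ in place of $\phi_t$. Let $R_n=\pi n/\delta$. For $R\ge R_n$,
$$\int_{\sqrt n<|\xi|<R}\rho\ \ge\ \max\{2(R-R_n),D_n\}-2\sqrt n .$$
The asymptotics of $a$ and Fubini's theorem give
$$\mathcal E_n\ge(4A-o(1))(3+2H)\int_{R_n}^\infty\frac{\max\{2(R-R_n),D_n\}}{R^{4+2H}}\,dR-o(\mathcal E_n^*).\tag{6.2}$$
Replacing the maximum by $2(R-R_n)$ proves (i).

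(ii) Put $x_l=\delta|\xi_l|/\pi\in(l-1,l)$ and $\tau=\lambda/n$. We use the following observation twice. Suppose that a design contains $\tau,\tau+\nu,\dots,\tau+q\nu$, and let $\nu\to0$. Divided differences of $\phi_t$ of orders $1,\dots,q$ show that each vector
$$p(\xi^2)e^{-\tau\xi^2/2},\qquad p\text{ a polynomial of degree}<q,\tag{6.3}$$
is a limit in $\ell_\theta$ of elements of the corresponding spaces $M_{T,\theta}$.

*Sufficiency.* Fix $\varepsilon\in(0,1/2)$, and put $q=\lfloor(1-\varepsilon)n\rfloor$ and $m=\lfloor(1-2\varepsilon)n\rfloor$. For any fixed $\lambda$ and large $n$, at least $q+1$ times exceed $\tau$. Keep $q+1$ of these and move them down to $\tau,\dots,\tau+q\nu$. By Lemma 2.1(ii) and Theorem 3.1, this can only increase $d_m$.

For $j\le m$, consider the vector of the form (6.3) given by
$$v(\xi)=e^{-\tau(\xi^2-\xi_j^2)/2}\prod_{i\le q,\ i\ne j}\frac{\xi^2-\xi_i^2}{\xi_j^2-\xi_i^2}.$$
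It equals $1$ at $\xi_j$ and $0$ at the other $\xi_i$ with $i\le q$.

Let $\beta=\min(x_1,1-x_1)$. We have $x_i+x_j\ge|i-j|$. Also $|x_i-x_j|\ge|i-j|/2$ if $|i-j|\ge2$, and $|x_i-x_j|\ge\beta$ if $|i-j|=1$. Hence
$$\prod_{i\le q,\ i\ne j}|x_j^2-x_i^2|\ge\beta^22^{-q}\big((j-1)!\,(q-j)!\big)^2\ge\beta^28^{-q}\big((q-1)!\big)^2 .$$
For $l>q$, use $x_l^{q-1}\le(q-1)!\,e^{x_l}$ and $x_l^2-x_j^2\ge\varepsilon nx_l/2$. If $\lambda$ is chosen large in terms of $\varepsilon$, then
$$|v(\xi_l)|\le\beta^{-2}\exp\Big(5x_l-\frac{\pi^2\lambda\varepsilon}{4\delta^2}x_l\Big)\le\beta^{-2}e^{-x_l}.$$
By (2.1), $f(\xi_l)/f(\xi_j)\le x_l/\beta$. It follows that $\|\mathbf e_{\xi_j}-f(\xi_j)^{-1/2}v\|_\theta^2\le C\beta^{-5}e^{-q}$. Therefore
$$D_m(T_n)\le m\int\min(1,C\beta^{-5}e^{-q})\,d\theta\le Cne^{-q/5}.$$
Lemma 2.1(iv) gives $\limsup\mathcal E(T_n)/\mathcal E_n^*\le(1-2\varepsilon)^{-2-2H}$. Let $\varepsilon\to0$.

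*Necessity.* Suppose that (6.1) fails. Then there are $\lambda>0$ and $\varepsilon\in(0,1/2)$ such that, along a subsequence, at least $q+1$ times are at most $\tau$, where now $q=\lfloor\varepsilon n\rfloor$. By (6.2), it suffices to prove that $D_n(T_n)\ge cn$ along this subsequence.

Let $r=n-q-2$. Move the $q+1$ smallest times up to $\tau,\dots,\tau+q\nu$, and the others up to $b,b+1,\dots,b+r$ with $b$ large. Call the new design $T'$. By Theorem 3.1,
$$d_n(T_n,\theta)\ge d_n(T',\theta)=\sum_{l>n}\|P_{T',\theta}\mathbf e_{\xi_l}\|_\theta^2 .\tag{6.4}$$
With $y(\xi)=e^{-\xi^2/2}$, we have $\phi_{b+i+1}-\phi_{b+i}=\phi_1y^{b+i}$. Thus $M_{T',\theta}$ contains $\phi_1y^b\prod_{i<j}(y-y(\xi_i))$ for $j\le r$. After normalization, this vector converges to $\pm\mathbf e_{\xi_j}$ as $b\to\infty$.

Let $k=\lfloor\kappa n\rfloor$ with $0<\kappa<\varepsilon/4$. Combining the last observation with (6.3), we see that every vector
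$$v(\xi_l)=1_{\{l>r\}}\,e^{-\tau\xi_l^2/2}\,p(x_l^2)\prod_{i=r+1}^{n-k-2}(x_l^2-x_i^2),\qquad\deg p<k,\tag{6.5}$$
is a limit of elements of $M_{T',\theta}$ as $\nu\to0$ and $b\to\infty$. These vectors form a $k$-dimensional space and vanish for $l\le n-k-2$.

Compare an index $l\in[n-k-1,n]$ with the $k$ indices $l'=n+k+2i$, $1\le i\le k$. At $x_l^2$, each Lagrange basis polynomial for the nodes $x_{l'}^2$ has modulus at most
$$\frac{(6k)^{k-1}}{(i-1)!\,(k-i)!}\le e^{12k}.$$
Hence $|p(x_l^2)|\le ke^{12k}\max_{l'}|p(x_{l'}^2)|$. The Gaussian factor and $f$ change between $l$ and $l'$ by a factor at most $e^{Ck}$, where $C$ does not depend on $\kappa$. The product in (6.5) is larger at $l'$ than at $l$ by a factor at least
$$\prod_{j=k+3}^{q+2}\Big(1+\frac kj\Big)\ge\Big(\frac{q+3}{k+3}\Big)^{k/2}.$$
Choose $\kappa$ small. For all large $n$, uniformly in $\theta$, we then have
$$|v(\xi_l)|^2f(\xi_l)\le2^{-k}\max_{l'}|v(\xi_{l'})|^2f(\xi_{l'}).$$
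Thus every nonzero vector (6.5) has more than half of its squared norm on $\{l>n\}$. The same holds on a $k$-dimensional subspace of $M_{T',\theta}$ when $\nu$ is small and $b$ is large. Summing over an orthonormal basis of this subspace in (6.4) gives $d_n(T_n,\theta)\ge k/2$. Hence $D_n(T_n)\ge\pi k/\delta$, as required.

(iii) Apply Lemma 2.1 with spacing $\delta/n$ and $T=\{s\}$, and rescale the frequency by $n$. With $a_l=a(n\xi_l)$, we obtain
$$\mathcal E_n=n\int_{-\pi/\delta}^{\pi/\delta}\Big(\sum_la_l-\frac{\sum_la_l^2}{\sum_la_l}\Big)d\theta .$$
The integrand is nonnegative. After multiplication by $n^{3+2H}$, it converges to the same expression with $a_l$ replaced by $\bar a_l=4A|\xi_l|^{-3-2H}$. Since $\sum\bar a_l^2/\sum\bar a_l<\bar a_1$, Fatou's lemma gives
$$\liminf n^{2+2H}\mathcal E_n>\int_{|\xi|>\pi/\delta}4A|\xi|^{-3-2H}d\xi=n^{2+2H}\mathcal E_n^* .\qquad∎$$

Condition (6.1) holds for any choice of $n$ distinct times in a fixed interval bounded away from zero, however short. For exact data and large $n$, reading each sensor at these $n$ times therefore gives a smaller error for $u(s,\cdot)$ than reading $n$ times as many equally spaced sensors at the time $s$ itself.
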